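\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathsf J}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{One-dimensional background potentials for which an indefinite-weight principal eigenvalue does not depend on the placement of the favourable interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $\phi''+(\lambda m_a-q)\phi=0$, where the weight $m_a$ equals $\kappa>0$ on a favourable interval $(a,a+c)$ and $-1$ elsewhere, and $q$ is a fixed, locally square integrable background potential. We call $q$ neutral if one and the same $\lambda>0$ is a principal eigenvalue for every placement $a$. For fixed $c$ and $\kappa$ we determine all neutral backgrounds, both on a bounded interval with asymmetric Robin parameters and on the line. They are generated by a delay system, and every nonnegative function in $L^2(0,c)$ has exactly one neutral extension, which may change sign. For bounded nonnegative backgrounds and nonnegative Robin parameters, we characterise the neutral data for which the intervals minimise the eigenvalue among all admissible weights. This gives an infinite-dimensional family of heterogeneous environments with a continuum of optimal sets. We then prove that every neutral background on the line is almost periodic in the sense of Stepanov. Finally, a nonconstant neutral background with period $L$ exists if and only if $c/L$ is not an integer. The examples are Lam\'e potentials, and if $c/L$ is rational with denominator $N$, every $L$-periodic neutral background has at most $N-1$ open spectral gaps.
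\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; background potential; Robin parameters; Darboux transformation; almost periodicity; Lam\'e equation

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 34L15, 34L40, 49Q10, 47B36, 92D25.

\section{Introduction}\label{sec:intro}

A population that diffuses through a patchy habitat persists when its reproductive intensity exceeds a threshold, and this threshold is a principal eigenvalue \cite{CC}. Part of the habitat can often be managed, for instance by choosing the site of a reserve, while mortality from other causes has to be accepted as it is. Both effects appear in the logistic model
\[
u_t=u_{xx}+\bigl(\omega m(x)-q(x)\bigr)u-u^2 ,
\]
where $\omega$ is the reproductive intensity, the sign-changing weight $m$ is the resource to be allocated, and $q$ is a prescribed background. On the habitat $(0,1)$, with losses $\beta_0$ and $\beta_1$ at the two ends, the threshold for $\omega$ is the positive principal eigenvalue $\lambda$ of
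\begin{gather}
\phi''+(\lambda m-q)\phi=0, \label{eq:ode}\\
\phi'(0)=\beta_0\phi(0),\qquad \phi'(1)=-\beta_1\phi(1). \label{eq:robin}
\end{gather}
We fix $\kappa>0$ and $c\in(0,1)$ throughout. The admissible weights form the class
\[
\mathcal M:=\Bigl\{m\in L^\infty(0,1):\ -1\le m\le\kappa,\ |\{m>0\}|>0,\ \int_0^1 m\le(\kappa+1)c-1\Bigr\},
\]
and a single reserve placed at $a$ corresponds to $m_a:=-1+(\kappa+1)\chi_{(a,a+c)}$.

For $q\equiv0$ and $\beta_0=\beta_1=\beta$, the minimisation of $\lambda$ over $\mathcal M$ was solved in the works of Cantrell and Cosner \cite{CC}, Lou and Yanagida \cite{LY}, Hinterm\"uller, Kao and Laurain \cite{HKL}, and Lamboley, Laurain, Nadin and Privat \cite{LLNP}. The optimal reserve touches the boundary when $\beta<\beta^*$ and is centred when $\beta>\beta^*$, where
\[
\beta^*=\frac{2}{c\sqrt\kappa}\arctan\frac1{\sqrt\kappa}.
\]
At $\beta=\beta^*$ every interval of length $c$ is optimal \cite[Theorem~1]{LLNP}. A model with drift is treated in \cite{CDP}. Schneider, Schneiderov\'a and Zhang \cite{SSZ} allowed $\beta_0\ne\beta_1$ and introduced the background $q$. They identified the critical placements for $q\equiv0$ and proved a stability result for small constant $q$.

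At first sight, the indifference at $\beta=\beta^*$ is a consequence of homogeneity. The critical Robin condition imitates an infinite uniform exterior, so moving the reserve only translates the eigenfunction. The setting of \cite{SSZ} allows one to ask whether symmetry is really needed. \emph{Can a heterogeneous background make all placements equally good, and if so, which backgrounds do this?} We call such backgrounds neutral. We have not found this question in the literature.

Our first aim is to describe all neutral backgrounds. They solve a delay system, and a conservation law shows that the relevant solutions of this system never blow up. It follows that neutral data on $(0,1)$ extend uniquely to the line, and that both classes are parametrised by an explicit set of functions on $(0,c)$ (Theorem~\ref{thm:class}). In particular, a nonnegative background may be prescribed freely on $(0,c)$, and it then has exactly one neutral extension (Corollary~\ref{cor:ext}). For bounded $q\ge0$ and $\beta_0,\beta_1\ge0$, we also decide when the equally good intervals are the minimisers in $\mathcal M$ (Theorem~\ref{thm:opt}). This happens whenever the prescribed function is uniformly close to a positive constant (Corollary~\ref{cor:open}).

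Our second aim is to find what neutrality imposes at large distances. We prove that every neutral background on the line is Stepanov almost periodic, with no assumption at infinity (Theorem~\ref{thm:ap}). For periodic backgrounds, one might expect neutrality when the reserve covers a whole number of periods. The opposite is true: a nonconstant neutral background with period $L$ exists exactly when $c/L$ is \emph{not} an integer (Theorem~\ref{thm:periodic}). Here $L$ need not be the minimal period.

Several ingredients come from other subjects. The delay system says that a double commutation \cite{GT} of the potential is a translate of it. Darboux transformations that act as translations were studied by Fern\'andez, Mielnik, Rosas-Ortiz and Samsonov \cite{FMRS}, who observed that Lam\'e potentials have this property, and in the second-order case by Samsonov, Glasser, Negro and Nieto \cite{SGNN}. The link between closed Darboux chains and finite-gap potentials is due to Veselov and Shabat \cite{VS}. Our question also resembles Ulam's problem on bodies that float in every position. Elliptic solutions of that problem were found by Wegner \cite{W}, and those of a centroaffine analogue by Bialy, Bor and Tabachnikov \cite{BBT}. Almost periodicity is deduced from a theorem of Sodin and Yuditskii \cite{SY}, and optimality is proved by the classical method of fields of extremals.

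Section~\ref{sec:class} contains the classification and the optimality criterion. Section~\ref{sec:ap} is devoted to almost periodicity, and Section~\ref{sec:periodic} to periodic backgrounds. The rest of this section fixes the terminology.

We call a triple $(q,\beta_0,\beta_1)$ \emph{coercive} if $0\le q\in L^\infty(0,1)$, $\beta_0,\beta_1\ge0$, and the three entries do not all vanish. In this case the infimum
\begin{equation}\label{eq:rayleigh}
\lambda_q(m):=\inf\left\{\frac{\int_0^1(\phi'^2+q\phi^2)+\beta_0\phi(0)^2+\beta_1\phi(1)^2}{\int_0^1m\phi^2}:\ \phi\in H^1(0,1),\ \int_0^1m\phi^2>0\right\}
\end{equation}
is attained for every $m\in\mathcal M$. It is the only $\lambda>0$ for which \eqref{eq:ode}--\eqref{eq:robin} has a positive solution; compare \cite[Section~3.1]{SSZ}. The following definition needs no sign conditions. All potentials are real.

\begin{definition}
Let $\lambda>0$. A triple $(q,\beta_0,\beta_1)\in L^2(0,1)\times\R^2$ is a \emph{neutral triple} at level $\lambda$ if \eqref{eq:ode}--\eqref{eq:robin} with $m=m_a$ has a positive solution $\phi_a$ for every $a\in[0,1-c]$. A function $q\in L^2_{\rm loc}(\R)$ is a \emph{neutral background} at level $\lambda$ if \eqref{eq:ode} with $m=m_a$ has a positive solution $\phi_a\in L^2(\R)$ for every $a\in\R$.
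\end{definition}

Thus a coercive triple is neutral exactly when $a\mapsto\lambda_q(m_a)$ is constant. We normalise $\phi_a(a)=1$ and write
\[
Q:=q+\lambda,\qquad \alpha:=(\kappa+1)\lambda,
\]
so that $\phi_a''=(Q-\alpha\chi_{(a,a+c)})\phi_a$.

\section{Neutral backgrounds and optimal intervals}\label{sec:class}

\subsection{The delay system and the classification}

We first describe how the solution inside the favourable interval changes with the placement. Let $\I$ be a nondegenerate interval, let $Q\in L^2_{\rm loc}(\I+[0,c])$, and let $p$ solve $p'+p^2=Q$ on $\I$. For $a\in\I$, define $u(\cdot,a)$ by
\begin{equation}\label{eq:u}
\partial_x^2u=(Q-\alpha)u,\qquad u(a,a)=1,\qquad \partial_xu(a,a)=p(a).
\end{equation}

\begin{lemma}\label{lem:flow}
Suppose that $u>0$ on the strip $\{a\in\I,\ a\le x\le a+c\}$. Set $w:=\log u$ and $P:=\partial_xw$. Then $w$ and $P-\int^xQ$ are $C^1$ functions of $(x,a)$, and
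\begin{equation}\label{eq:flow}
\partial_aw=-p(a)+\alpha\int_a^xe^{-2w(s,a)}\,ds,\qquad
\partial_aP=\alpha e^{-2w},\qquad
\partial_xP=Q-\alpha-P^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take solutions $y_1,y_2$ of $y''=(Q-\alpha)y$ with $y_1y_2'-y_1'y_2=1$, and put $\xi_i:=y_i'-py_i$. Then $u(x,a)=\xi_2(a)y_1(x)-\xi_1(a)y_2(x)$, and $\xi_i'=-\alpha y_i-p\xi_i$ is continuous. Hence
\[
\partial_au=-p(a)u+\alpha\bigl(y_1(a)y_2(x)-y_2(a)y_1(x)\bigr).
\]
The bracket is the solution with Cauchy data $(0,1)$ at $a$, so it equals $u\int_a^xu^{-2}$. This proves the first formula. The second is its $x$-derivative, and the third follows from \eqref{eq:u}. The partial derivatives of $w$ and of $P-\int^xQ$ are therefore continuous.
\end{proof}

Now consider a neutral triple, with $\I=[0,1-c]$, or a neutral background, with $\I=\R$. Define
\[
p(a):=\phi_a'(a),\qquad r(a+c):=\frac{\phi_a'(a+c)}{\phi_a(a+c)},\qquad \sigma(a):=p(a)-r(a+c).
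\]

\begin{proposition}\label{prop:system}
For every $a\in\I$,
\begin{equation}\label{eq:two}
\phi_a(a+c)=1,\qquad \sigma(a)=\alpha\int_a^{a+c}\phi_a^{-2}.
\end{equation}
Moreover, the following system holds on $\I$:
\begin{equation}\label{eq:system}
p'=Q-p^2,\qquad \sigma'=\sigma(2p-\sigma),\qquad Q(\cdot+c)=Q-2\sigma' .
\end{equation}
\end{proposition}

\begin{proof}
To the left of their favourable intervals, all the $\phi_a$ are multiples of one solution of $y''=Qy$. For a triple this follows from \eqref{eq:robin}. On the line, let $y_1,y_2$ be positive solutions that are square integrable near $-\infty$, and let $W$ be their Wronskian. By the Cauchy--Schwarz inequality, $y_i^{-2}$ is not integrable near $-\infty$. Since $(y_2/y_1)'=Wy_1^{-2}$ and $(y_1/y_2)'=-Wy_2^{-2}$, both quotients stay positive only if $W=0$. The same argument applies on the right. Thus $\phi_a$ is unique, $p'+p^2=Q$ on $\I$, and $r'+r^2=Q$ on $\I+c$.

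On $[a,a+c]$ we have $\phi_a=u(\cdot,a)$, so $P(a+c,a)=r(a+c)$. Differentiating by means of \eqref{eq:flow} gives $\alpha e^{-2w(a+c,a)}=\alpha$, that is, $w(a+c,a)=0$. Differentiating this identity gives
\[
r(a+c)-p(a)+\alpha\int_a^{a+c}e^{-2w}\,dx=0,
\]
which completes \eqref{eq:two}. Since $w$ vanishes at both ends, a third differentiation yields
\[
\sigma'=-2\alpha\int_a^{a+c}e^{-2w}\,\partial_aw\,dx=2p\sigma-\sigma^2 .
\]
The right-hand side equals $p^2-r(\cdot+c)^2$. Subtracting the two Riccati equations then gives $Q-Q(\cdot+c)=2\sigma'$.
\end{proof}

The first identity in \eqref{eq:two} is the criticality condition obtained in \cite[Section~2]{SSZ} for $q\equiv0$. Together with \eqref{eq:flow}, it shows that $w$ solves the Liouville equation $\partial_x\partial_aw=\alpha e^{-2w}$ in the strip and vanishes on its two sides.

For an arbitrary solution of \eqref{eq:system} we define $r(x+c):=p(x)-\sigma(x)$. Then $r'+r^2=Q$ on $\I+c$. The system gives rise to a symmetry of the Schr\"odinger equation at every nonzero energy.

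\begin{lemma}\label{lem:T}
Let \eqref{eq:system} hold on $\I$, and let $z\in\mathbb C\setminus\{0\}$. There is a linear map $T=T(z)$ of the solution space of $y''=(Q-z)y$ into itself such that, with $\xi:=y'-py$,
\begin{equation}\label{eq:T}
(Ty)(x+c)=y(x)+\frac{\sigma(x)\xi(x)}z,\qquad \bigl((Ty)'-r\,Ty\bigr)(x+c)=\xi(x)\qquad(x\in\I).
\end{equation}
Moreover, $\det T=1$.
\end{lemma}

\begin{proof}
The equation for $y$ is equivalent to the system $y'=py+\xi$, $\xi'=-zy-p\xi$. Put $\tilde y:=y+\sigma\xi/z$ and $\tilde r:=p-\sigma$. Using $\sigma'=\sigma(p+\tilde r)$, we find
\[
\tilde y'=\tilde r\tilde y+\xi,\qquad \xi'=-z\tilde y-\tilde r\xi .
\]
Since $\tilde r'+\tilde r^2=Q(\cdot+c)$, the function $Ty:=\tilde y(\cdot-c)$ solves the original equation and satisfies \eqref{eq:T}. The map $(y,y')\mapsto(y,\xi)\mapsto(\tilde y,\xi)\mapsto(\tilde y,\tilde y')$ is a product of three shears. Hence $T$ preserves Wronskians.
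\end{proof}

\begin{lemma}\label{lem:bounds}
Let \eqref{eq:system} hold on $\I$. Suppose that, for every $a\in\I$, the function $u(\cdot,a)$ is positive on $[a,a+c]$ and has Cauchy data $(1,r(a+c))$ at $a+c$. Then
\begin{equation}\label{eq:energy}
\mathcal E:=\int_a^{a+c}Q^2+\frac43\bigl(p(a)^3-r(a+c)^3\bigr)
\end{equation}
does not depend on $a$. Moreover, for $a\in\I$ and $a\le x\le a+c$,
\[
\|Q\|_{L^2(a,a+c)}+|p(a)|+|r(a+c)|+|w(x,a)|\le C,\qquad C^{-1}\le\sigma(a)\le C,
\]
where $C$ depends only on $\alpha$, $c$ and an upper bound for $\mathcal E$.
\end{lemma}

\begin{proof}
Write $\tilde r=r(\cdot+c)$. The equation $\sigma'=p^2-\tilde r^2$ means that $p'-p^2=\tilde r'-\tilde r^2$. Therefore
\[
\mathcal E'=(\tilde r'+\tilde r^2)^2-(p'+p^2)^2+4p^2p'-4\tilde r^2\tilde r'=(\tilde r'-\tilde r^2)^2-(p'-p^2)^2=0 .
\]
Differentiating $w(a+c,a)=0$ gives $\sigma=\alpha\int_a^{a+c}e^{-2w}\,dx>0$, as before. Since $p^3-\tilde r^3\ge\sigma^3/4$, the value of $\mathcal E$ bounds both $\sigma$ and $\|Q\|_{L^2(a,a+c)}$.

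Integrating $\partial_xP=Q-\alpha-P^2$ over $(a,a+c)$ gives $\int P^2=\int Q-\alpha c+\sigma$. Hence $\int|\partial_xP|$ is bounded. By Rolle's theorem $P(\cdot,a)$ has a zero, so $P$ is bounded. This bounds $p$, $\tilde r$ and $w$, and the integral formula for $\sigma$ then bounds $\sigma$ from below.
\end{proof}

A \emph{seed} at level $\lambda$ is a function $v\in H^2(0,c)$ such that
\begin{equation}\label{eq:seed}
v>0,\qquad v(0)=v(c)=1,\qquad v'(0)-v'(c)=(\kappa+1)\lambda\int_0^cv^{-2}.
\end{equation}
By \eqref{eq:two}, the restriction of $\phi_0$ to $[0,c]$ is a seed. The next theorem shows that there is no other constraint.

\begin{theorem}[Classification]\label{thm:class}
Fix $\lambda>0$. The map $q\mapsto\phi_0|_{[0,c]}$ is a bijection from the neutral backgrounds at level $\lambda$ onto the seeds at level $\lambda$. The same holds for neutral triples. In particular, every neutral triple equals $(q|_{(0,1)},p(0),-r(1))$ for exactly one neutral background $q$ at the same level.
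\end{theorem}

\begin{proof}
A seed $v$ determines the initial data
\begin{equation}\label{eq:data}
Q=\alpha+v''/v\ \text{ on }(0,c),\qquad p(0)=v'(0),\qquad\sigma(0)=v'(0)-v'(c).
\end{equation}
The first two equations in \eqref{eq:system} then determine $p$ and $\sigma$ on $[0,c]$, the third determines $Q$ on $(c,2c)$, and so on. Negative placements are treated by the reflection $x\mapsto c-x$. Hence both maps are injective. A neutral background restricts to a neutral triple with the same seed, so it remains to construct a neutral background from a given seed.

Solve \eqref{eq:system} and \eqref{eq:data} step by step on a maximal interval $[0,a^*)$. Then $Q$ is defined on $[0,a^*+c)$, and $a^*$ can be finite only if $(p,\sigma)$ is unbounded. We claim that $T(\alpha)$ is the identity. Consider the basis consisting of $v$ and $S:=v\int_0^xv^{-2}$, and apply \eqref{eq:T} at $x=0$, noting that $r(c)=v'(c)$. For $y=v$ we have $\xi(0)=0$, so $Tv$ and $v$ have the same Cauchy data at $c$. For $y=S$ we have $y(0)=0$ and $\xi(0)=1$, so \eqref{eq:seed} gives
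\[
(TS)(c)=\sigma(0)/\alpha=S(c),\qquad \bigl((TS)'-r\,TS\bigr)(c)=1=(S'-rS)(c).
\]
This proves the claim.

Next apply \eqref{eq:T} to $y=u(\cdot,a)$ at $x=a$. Since $\xi(a)=0$ and $Ty=y$, the Cauchy data of $u(\cdot,a)$ at $a+c$ are $(1,r(a+c))$. The set of $a\in[0,a^*)$ for which $u(\cdot,a)>0$ on $[a,a+c]$ is relatively open and contains $0$. It is also closed, because a nontrivial nonnegative solution has no interior zero. Thus Lemma~\ref{lem:bounds} applies on $[0,a^*)$, and $a^*=\infty$.

Apply the same construction to the seed $v(c-\cdot)$ and reflect the result. This defines $Q$ and $r$ on $(-\infty,c]$, and $p$ on $(-\infty,0]$. The two constructions give the same $Q$ on $(0,c)$ and the same values $p(0)$ and $r(c)$. Hence $p$ and $r$ solve the Riccati equation on $\R$. The relations $\sigma>0$ and $\sigma'=p^2-r(\cdot+c)^2$ are invariant under the reflection, so they also hold on $\R$.

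Put $\psi_-:=\exp\int_0^xp$ and $\psi_+:=\exp\int_0^xr$. Continue $u(\cdot,a)$ by a multiple of $\psi_-$ for $x<a$ and by a multiple of $\psi_+$ for $x>a+c$. The result is a positive solution of \eqref{eq:ode} with $m=m_a$. It is square integrable because $\sigma>0$ and
\begin{equation}\label{eq:tails}
\left(\frac{\psi_-^2}\sigma\right)'=\psi_-^2,\qquad \left(\frac{\psi_+(\cdot+c)^2}\sigma\right)'=-\psi_+(\cdot+c)^2 .
\end{equation}
Hence $q=Q-\lambda$ is a neutral background with seed $v$.
\end{proof}

\begin{corollary}\label{cor:ext}
Let $0\le q_0\in L^2(0,c)$. There is exactly one pair $(\lambda,q)$ such that $\lambda>0$, $q$ is a neutral background at level $\lambda$, and $q=q_0$ on $(0,c)$. Likewise, $q_0$ extends to exactly one neutral triple.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:class}, we have to show that exactly one pair $(\lambda,v)$ satisfies \eqref{eq:seed} and $v''=(q_0-\kappa\lambda)v$. Let $\Lambda$ be the first Dirichlet eigenvalue of $-d^2/dx^2+q_0$ on $(0,c)$, with eigenfunction $\varphi>0$. A solution with $v(0)=v(c)=1$ satisfies
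\begin{equation}\label{eq:dir}
(\Lambda-\kappa\lambda)\int_0^cv\varphi=\varphi'(0)-\varphi'(c)>0 .
\end{equation}
So it can be positive only if $\kappa\lambda<\Lambda$. For $0\le\kappa\lambda<\Lambda$ there is a unique such solution $v_\lambda$, and it is positive by the maximum principle.

The derivative $\dot v=\partial_\lambda v_\lambda$ vanishes at both ends and solves $-\dot v''+(q_0-\kappa\lambda)\dot v=\kappa v_\lambda$. Hence $\dot v>0$ in $(0,c)$. Set
\[
F(\lambda):=v_\lambda'(0)-v_\lambda'(c)=\int_0^c(\kappa\lambda-q_0)v_\lambda .
\]
Green's identity gives $F'=\kappa\int v_\lambda^2$. Thus $F$ is strictly convex, and $F(0)\le0$. It follows that
\[
G(\lambda):=\frac{F(\lambda)}\lambda-(\kappa+1)\int_0^cv_\lambda^{-2}
\]
is strictly increasing. As $\lambda\downarrow0$, it tends to $-c$ if $q_0\equiv0$ and to $-\infty$ otherwise. By \eqref{eq:dir}, $F'$ is at least a positive multiple of $(\Lambda-\kappa\lambda)^{-2}$, so $G\to+\infty$ as $\kappa\lambda\uparrow\Lambda$. Hence $G$ has exactly one zero.
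\end{proof}

Suppose, for example, that $q_0\equiv\bar q\ge0$. Since $F(\lambda)>0$, we have $\nu^2:=\kappa\lambda-\bar q>0$, and the seed is a multiple of $\cos\nu(x-c/2)$. Condition \eqref{eq:seed} becomes
\[
p(0)=\frac{\sigma(0)}2=\nu\tan\frac{\nu c}2=\sqrt{\bar q+\lambda}.
\]
The solution of \eqref{eq:system} is therefore stationary, with $q\equiv\bar q$ and $\beta_0=\beta_1=\sqrt{\bar q+\lambda}$. For $\bar q=0$ this value is $\beta^*$.

\subsection{Optimality among all admissible weights}

Neutrality compares the intervals only with one another. To compare them with other weights, we use the fact that the curves $x\mapsto P(x,a)$ do not cross, since $\partial_aP>0$.

\begin{theorem}[Optimality criterion]\label{thm:opt}
For a coercive neutral triple at level $\lambda$, the following are equivalent:
\begin{itemize}
\item[(a)] $\lambda=\inf_{m\in\mathcal M}\lambda_q(m)$;
\item[(b)] $\phi_a\ge1$ on $[a,a+c]$ for every $a\in[0,1-c]$;
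\item[(c)] the minimisers of $\lambda_q$ in $\mathcal M$ are exactly the weights $m_a$, $0\le a\le1-c$.
\end{itemize}
These conditions hold if $q\le\kappa\lambda$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). If (b) fails, then by continuity $\phi_a(x_0)<1$ for some $a\in(0,1-c)$ and $x_0\in(a,a+c)$. Remove a short interval around $x_0$ from the favourable set, and add one of equal length just to the left of $a$. This increases $\int m\phi_a^2$, so (a) fails by \eqref{eq:rayleigh}. If $q\le\kappa\lambda$, then $\phi_a$ is concave on $[a,a+c]$, and (b) follows from \eqref{eq:two}.

Assume (b), and let $m\in\mathcal M$ satisfy $\lambda_q(m)\le\lambda$. To obtain (c), we show that $m$ is one of the $m_a$. Put $\theta_1:=(m+1)/(\kappa+1)$. The lowest eigenvalue of $-d^2/dx^2+Q-t\alpha\theta_1$ under \eqref{eq:robin} is positive for $t=0$ and nonpositive for $t=1$. Choose $t\in(0,1]$ for which it vanishes, and set $\theta:=t\theta_1$. Then $0\le\theta\le1$ and $\int_0^1\theta\le tc$. The logarithmic derivative $Z$ of the ground state satisfies
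\[
Z'=Q-\alpha\theta-Z^2,\qquad Z(0)=\beta_0,\qquad Z(1)=-\beta_1 .
\]
The functions $p$ and $r$ solve this Riccati equation with $\theta=0$, and $P(\cdot,a)$ solves it with $\theta=1$. Comparing forwards from $0$ and backwards from $1$, we obtain
\begin{align*}
Z&\ge P(\cdot,0)\ \text{ on }[0,c], & Z&\le p\ \text{ on }[0,1-c],\\
Z&\ge r\ \text{ on }[c,1], & Z&\le P(\cdot,1-c)\ \text{ on }[1-c,1].
\end{align*}
Recall that $p(x)=P(x,x)$ and $r(x)=P(x,x-c)$. Hence for each $x\in[0,1]$ there is a unique $A(x)$ such that
\[
Z(x)=P(x,A(x)),\qquad \max(0,x-c)\le A(x)\le\min(x,1-c).
\]
In particular $A(0)=0$ and $A(1)=1-c$.

By uniqueness, $A$ is continuous. The function $Z-\int^xQ$ is Lipschitz. After extending the triple by Theorem~\ref{thm:class}, the function $P-\int^xQ$ is $C^1$ near the closed strip. The implicit function theorem therefore shows that $A$ is Lipschitz. Differentiating and using \eqref{eq:flow}, we get $A'=(1-\theta)e^{2w(x,A(x))}$. Since $w\ge0$ by (b),
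\[
1-c=\int_0^1(1-\theta)\,e^{2w(x,A(x))}\,dx\ \ge\ 1-\int_0^1\theta\ \ge\ 1-tc .
\]
Thus $t=1$, $\int_0^1\theta=c$, and $w(x,A(x))=0$ almost everywhere on $\{\theta<1\}$. It follows that $A'=1-\theta$ and $x-A(x)=\int_0^x\theta$.

Let $U$ be the open interval on which $0<\int_0^x\theta<c$. Then $\theta=0$ almost everywhere outside $U$. For almost every $x\in U$ with $\theta(x)<1$, the function $w(\cdot,A(x))$ has an interior minimum at $x$, and $x$ is a Lebesgue point of $Q$. Hence $Z(x)=0$ and $Q(x)\ge\alpha$, so $Z'(x)\ge\alpha(1-\theta(x))>0$. But $Z'=0$ almost everywhere on $\{Z=0\}$. Therefore $\theta=\chi_U$ almost everywhere, and $m=m_a$ for some $a$.
\end{proof}

\begin{corollary}\label{cor:open}
For each constant $\bar q>0$ there is $\varepsilon>0$ with the following property. If $\|q_0-\bar q\|_{L^\infty(0,c)}<\varepsilon$, then the neutral triple extending $q_0$ is coercive, and its minimisers in $\mathcal M$ are exactly the weights $m_a$, $0\le a\le1-c$.
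\end{corollary}

\begin{proof}
For $q_0\equiv\bar q$ we found that $0<q<\kappa\lambda$ and $\beta_0,\beta_1>0$. The function $G$ is continuous in $(q_0,\lambda)$ and strictly increasing in $\lambda$, so its zero and the seed depend continuously on $q_0\in L^\infty(0,c)$. Finitely many steps of \eqref{eq:system} cover $(0,1)$. Hence the triple depends continuously on $q_0$ in $L^\infty(0,1)\times\R^2$. The strict inequalities persist, and Theorem~\ref{thm:opt} applies.
\end{proof}

\paragraph{Remark on condition (b).}
This condition is not automatic. Take $q_0=1+K\chi_{(c/3,2c/3)}$ with $K$ large. The seed $v$ is symmetric, and $\kappa\lambda<\Lambda\le1+9\pi^2/c^2$. If $v\ge1$, then $0<v'(0)\le\alpha c/2$ by \eqref{eq:seed}, so $v'(c/3)$ is bounded independently of $K$. On the other hand,
\[
-v'(c/3)=\int_{c/3}^{c/2}(q_0-\kappa\lambda)v\ge\Bigl(K-\frac{9\pi^2}{c^2}\Bigr)\frac c6 .
\]
Hence $\min v<1$ for large $K$. Since $p(0)=-r(c)>0$ and $\sigma'(0)=0$, the neutral extension satisfies $q>0$ on $(0,c+\varepsilon)$ and $r(c+\varepsilon)<0$ for small $\varepsilon$. Rescaling this interval to $(0,1)$ gives a coercive triple that is neutral for the length $c/(c+\varepsilon)$, and for which no interval is optimal.

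\section{Almost periodicity by a transfer--matrix method}\label{sec:ap}

A function $q\in L^2_{\rm loc}(\R)$ is \emph{Stepanov almost periodic} if, for every $\varepsilon>0$, the numbers $s$ with $\sup_x\|q(\cdot+s)-q\|_{L^2(x,x+c)}<\varepsilon$ form a relatively dense set. We shall encode a neutral background in a Jacobi matrix, in such a way that translation by $c$ becomes the index shift. The following result then applies.

\begin{theorem}[Sodin and Yuditskii \cite{SY}]\label{thm:SY}
Let $\J$ be a bounded Jacobi matrix on $\ell^2(\mathbb Z)$ with positive off-diagonal entries and spectrum $\mathsf S$. Suppose that $\mathsf S$ is homogeneous, that is, for some $\epsilon>0$,
\[
|\mathsf S\cap(t-h,t+h)|\ge\epsilon h\qquad(t\in\mathsf S,\ 0<h<\operatorname{diam}\mathsf S).
\]
Suppose also that $\J$ is reflectionless, that is, all diagonal entries of its resolvent have purely imaginary boundary values almost everywhere on $\mathsf S$. Then the coefficient sequences of $\J$ are almost periodic.
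\end{theorem}

Let $q$ be a neutral background. By Lemma~\ref{lem:bounds}, $Q$ is uniformly locally square integrable. We use the following standard facts of Weyl theory; see \cite{GS,Te}. For $\im z>0$, the equation $y''=(Q-z)y$ has solutions $f_\pm$, unique up to a factor, that are square integrable near $\pm\infty$. Their derivatives are square integrable there as well, and
\begin{equation}\label{eq:weyl}
\im(\bar f_\pm f_\pm')(x)=\im z\int_x^{\pm\infty}|f_\pm|^2 .
\end{equation}
The function $M(z):=f_+'(0)/f_+(0)$ satisfies $M(z)=i\sqrt z+o(1)$ as $z\to i\infty$. By the Borg--Marchenko theorem, it determines $Q$ on $(0,\infty)$.

Set $\delta:=p-r$. By \eqref{eq:flow},
\[
\delta(x)=P(x,x)-P(x,x-c)=\alpha\int_{x-c}^xe^{-2w(x,a)}\,da .
\]
Thus $\delta$, like $\sigma$, lies between two positive constants. Write $p_n,r_n,\sigma_n,\delta_n$ for the values of these functions at $nc$. For a solution $y$ of $y''=(Q-z)y$ with $z\ne0$, put
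\[
y_n:=(T^ny)(nc),\qquad y_n':=(T^ny)'(nc),\qquad\xi_n:=y_n'-p_ny_n\qquad(n\in\mathbb Z).
\]
By \eqref{eq:T},
\begin{equation}\label{eq:steps}
y_{n+1}-y_n=\sigma_n\xi_n/z,\qquad \xi_{n-1}=y_n'-r_ny_n=\xi_n+\delta_ny_n .
\end{equation}
Eliminating $y_n$ gives
\begin{equation}\label{eq:rec}
\frac{\xi_n-\xi_{n+1}}{\delta_{n+1}}+\frac{\xi_n-\xi_{n-1}}{\delta_n}=\frac{\sigma_n}z\,\xi_n .
\end{equation}
Hence $\eta_n:=(-1)^n\sqrt{\sigma_n}\,\xi_n$ solves $\J\eta=z^{-1}\eta$, where $\J=\J(Q)$ is the Jacobi matrix with entries
\[
\J_{n,n+1}=\J_{n+1,n}=\frac1{\delta_{n+1}\sqrt{\sigma_n\sigma_{n+1}}},\qquad
\J_{n,n}=\frac1{\sigma_n}\Bigl(\frac1{\delta_n}+\frac1{\delta_{n+1}}\Bigr).
\]
This matrix is bounded. It is nonnegative, since its quadratic form is $\sum|\xi_n-\xi_{n-1}|^2/\delta_n$. Because $\delta_0\ne0$, the map $y\mapsto\eta$ is an isomorphism between the two solution spaces.

\begin{lemma}\label{lem:jacobi}
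The matrix $\J(Q)$ is reflectionless and has homogeneous spectrum. Among neutral backgrounds at a fixed level, $\J(Q)$ determines $Q$.
\end{lemma}

\begin{proof}
\emph{Weyl solutions.} Let $\im z>0$. The coefficients in \eqref{eq:T} are bounded, so $Tf_\pm=\rho_\pm f_\pm$, where $\rho_+\rho_-=1$. By \eqref{eq:steps}, the numbers
\[
W_n:=\im(\bar y_ny_n')=\im(\bar y_n\xi_n)=\im(\bar y_n\xi_{n-1})
\]
satisfy $W_{n+1}-W_n=|\eta_n|^2\im z/|z|^2\ge0$. For $y=f_+$ we have
\[
W_n=|\rho_+|^{2n}\im(\bar f_+f_+')(nc)>0 .
\]
Hence the corresponding sequence $\eta^+$ is square summable at $-\infty$. Moreover $|\rho_+|>1$, since the last factor is strictly decreasing by \eqref{eq:weyl}. For $y=f_-$ we have $W_n<0$, so $\eta^-$ is square summable at $+\infty$. Up to sign, the diagonal entry $G_n$ of $(\J-z^{-1})^{-1}$ is therefore $\eta_n^+\eta_n^-$ divided by the Wronskian of $\eta^+$ and $\eta^-$.

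\emph{Injectivity.} The matrix $\J$ determines $\eta^+$ up to a factor, and hence the function
\[
\frac{\eta_0^+}{\eta_{-1}^+}=-\sqrt{\frac{\sigma_0}{\sigma_{-1}}}\left(1-\frac{\delta_0}{M(z)-r_0}\right).
\]
Its behaviour as $z\to i\infty$ determines $\sigma_0/\sigma_{-1}$, $\delta_0$ and $r_0$ in turn. So $\J$ determines $M$ and $p_0$. It thus determines $Q$ on $(0,c)$ and the seed, and Theorem~\ref{thm:class} gives the last assertion.

\emph{The spectrum.} The function $\Delta(z):=\tr T(z)$ is holomorphic for $z\ne0$ and real for real $z$. Since $|\rho_+|>1$, it takes values in $[-2,2]$ only at real points. In terms of Cauchy data at $0$, formula \eqref{eq:T} reads
\[
T(z)=\Phi(z)^{-1}\left[\begin{pmatrix}1&0\\-\sigma_0&1\end{pmatrix}+O(1/z)\right],
\]
where $\Phi(z)$ is the transfer matrix across $(0,c)$. The usual high-energy estimates for $\Phi$ give
\begin{equation}\label{eq:asym}
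\Delta(k^2)=2\cos kc+O(1/k)\qquad(k\to+\infty).
\end{equation}

Near a real $z\ne0$ with $|\Delta(z)|\ne2$, the matrix $T$ has two independent holomorphic eigenvectors. They are multiples of $f_\pm$ in the upper half-plane, so every $G_n$ continues analytically across the real axis. If $|\Delta|>2$, the eigenvectors are real on the axis. Then every $G_n$ is real, and $1/z\notin\mathsf S$. If $|\Delta|<2$, the eigenvectors are complex conjugate. Then every $G_n$ is purely imaginary and nonzero, and $1/z\in\mathsf S$.

Call the components of $\{z\in\R\setminus\{0\}:|\Delta(z)|<2\}$ bands. They lie in $[\|\J\|^{-1},\infty)$, because $\J\ge0$. The set $\Delta^{-1}([-2,2])$ is real, so the local normal form of a holomorphic function has two consequences. First, $\Delta'\ne0$ on the bands. Second, every point where $\Delta=\pm2$ is an endpoint of a band. In view of \eqref{eq:asym}, each band is bounded and is mapped monotonically onto $(-2,2)$. Each band contains a zero of $\Delta$, so a bounded set meets only finitely many of them. We conclude that $\mathsf S$ consists of $0$ and of the images $B_1,B_2,\dots$ of the closed bands under $z\mapsto1/z$, numbered from right to left. We also conclude that $\J$ is reflectionless.

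\emph{Homogeneity.} By \eqref{eq:asym} and the monotonicity of $\Delta$ on the bands, their lengths in the variable $k$ tend to $\pi/c$, and the distances between consecutive bands tend to $0$. Hence there is $C\ge1$ such that $\operatorname{dist}(B_n,B_{n-1})\le C|B_n|$ for $n\ge2$, and $\operatorname{diam}\mathsf S\le C|B_1|$.

Let $t\in\mathsf S$ and $0<h<\operatorname{diam}\mathsf S$. If a component $\Gamma$ of $\R\setminus\mathsf S$ meets $(t,t+h)$, then its left endpoint lies in $[t,t+h)$ and is the right endpoint of some $B_n$. Thus
\[
|\Gamma\cap(t,t+h)|\le C\min(h,|B_n|)\le C\,|B_n\cap(t-h,t+h)| .
\]
Summing over $\Gamma$ gives $h\le(1+C)\,|\mathsf S\cap(t-h,t+h)|$.
\end{proof}

\begin{theorem}[Almost periodicity]\label{thm:ap}
Every neutral background is Stepanov almost periodic. In particular, a neutral background with a finite limit at $+\infty$ or at $-\infty$ is constant.
\end{theorem}

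\begin{proof}
Let $X$ be the set of potentials $Q$ of all neutral backgrounds at the given level whose invariant \eqref{eq:energy} is at most that of the given one. Equip $X$ with the weak topology of $L^2_{\rm loc}(\R)$, which is metrisable on $X$ by Lemma~\ref{lem:bounds}. By that lemma and the Riccati equations, every sequence in $X$ has a subsequence along which $Q$ converges weakly and $p$, $r$, $w$ converge locally uniformly. The system \eqref{eq:system}, the Cauchy data of $u$ at both ends, and the bounds on $w$ and $\sigma$ pass to the limit. By \eqref{eq:tails}, the limit is neutral, and its functions $p$ and $r$ are the limiting ones. Thus $\mathcal E$ is lower semicontinuous, $X$ is compact, and $p$ and $r$ depend continuously on $Q\in X$.

By Lemma~\ref{lem:jacobi}, the map $Q\mapsto\J(Q)$ is a homeomorphism of $X$ onto its image, equipped with entrywise convergence. It carries translation by $c$ to the index shift. Let $Y\subset X$ be the closure of $\{Q(\cdot+nc):n\in\mathbb Z\}$. By Theorem~\ref{thm:SY}, the shifts of $\J(Q)$ have compact closure in the uniform norm. This closure is therefore $\J(Y)$, and the two topologies agree on it. The shift is an isometry of $\J(Y)$ with a dense orbit, so every orbit in $Y$ is dense.

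The functional $\mathcal E$ is invariant under translations and lower semicontinuous. Hence it is constant on $Y$. By \eqref{eq:energy}, the norm $\|Q\|_{L^2(0,c)}$ is then continuous on $Y$. Together with weak continuity, this shows that $\J(Q)\mapsto Q|_{(0,c)}$ is continuous from $\J(Y)$ into $L^2(0,c)$ with its norm topology. By compactness it is uniformly continuous. So $n\mapsto Q(\cdot+nc)|_{(0,c)}$ is an almost periodic sequence in $L^2(0,c)$. Its almost periods, multiplied by $c$, are Stepanov almost periods of $q$. The last assertion follows by letting the almost periods tend to infinity.
\end{proof}

\section{Periodic backgrounds and Lam\'e potentials}\label{sec:periodic}

Let $\wp$ and $\zeta$ be the Weierstrass functions of the lattice generated by $\ell$ and $2i\tau$, where $\ell,\tau>0$, and put $e_1:=\wp(\ell/2)$. For real $x$ we write $X=x+i\tau$. The function $x\mapsto\wp(X)$ is real, analytic, nonconstant, $\ell$-periodic and smaller than $e_1$. The spectrum of $-d^2/dx^2+2\wp(X)$ begins at $-e_1$. For these classical facts and the addition formulae, see \cite{WW}. The first step of the next proof is the Darboux displacement of \cite{FMRS}.

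\begin{proposition}\label{prop:lame}
Let $\tau>0$, $0<\ell<c$ and $c/\ell\notin\mathbb N$. Define $d\in(0,\ell/2)$ by $c+2d\in\ell\mathbb Z$, and set
\[
Q(x):=2\wp(x+i\tau)+\wp(d).
\]
Then there is $\lambda>0$ such that $q=Q-\lambda$ is a neutral background at level $\lambda$.
\end{proposition}

\begin{proof}
For $s=\pm d$, consider the real function
\[
g_s(x):=\zeta(X+s)-\zeta(X)-\zeta(s)=\frac12\,\frac{\wp'(X)-\wp'(s)}{\wp(X)-\wp(s)} .
\]
The addition formulae give $g_s^2+g_s'=Q$ and $g_s^2-g_s'=2\wp(X+s)+\wp(d)$. Put $p:=g_{-d}$ and $r:=g_d$. Since $c+2d$ is a period, $(p^2-p')(x)=(r^2-r')(x+c)$. Hence \eqref{eq:system} holds with $\sigma:=p-r(\cdot+c)$. Moreover, $p+r$ has mean zero, and
\[
p-r=\frac{\wp'(d)}{\wp(X)-\wp(d)}>0 .
\]
Therefore $\psi_-=\exp\int_0^xp$ decays exponentially at $-\infty$, and $\psi_+=\exp\int_0^xr$ decays exponentially at $+\infty$.

We look for $\alpha$ in the first spectral band $[z_0,z_1]$ of $-d^2/dx^2+Q$, where $z_0=\wp(d)-e_1>0$. For $z_0<z<z_1$, let $f$ be the Bloch solution for which $\mu:=f'/f$ has positive imaginary part. By Floquet theory, $\mu$ is $\ell$-periodic and continuous in $z$, and the mean $k(z)$ of $\im\mu$ increases from $0$ to $\pi/\ell$.

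The map $T(z)$ is real, has determinant one, and commutes with translation by $\ell$. Hence $Tf=e^{-i\Theta}f$ and $T\bar f=e^{i\Theta}\bar f$ for some real $\Theta$. By the second formula in \eqref{eq:T}, we may take
\begin{equation}\label{eq:Theta}
\Theta(z)=\int_x^{x+c}\im\mu+\arg(\mu-r)(x+c)-\arg(\mu-p)(x),
\end{equation}
with both arguments in $(0,\pi)$. The right-hand side is continuous in $x$ and constant modulo $2\pi$, so it does not depend on $x$.

Averaging \eqref{eq:Theta} gives $\Theta>ck-\pi$. Since $c>\ell$, this is positive for $z$ near $z_1$. As $z\downarrow z_0$, the function $\mu$ tends uniformly to $\mu_0=f_0'/f_0$, where $f_0$ is the positive periodic ground state. Integrating the derivatives of the Wronskians of $f_0$ with $\psi_\pm$ gives
\[
\psi_-f_0\,(p-\mu_0)=z_0\int_{-\infty}^x\psi_-f_0,\qquad
\psi_+f_0\,(\mu_0-r)=z_0\int_x^{\infty}\psi_+f_0 .
\]
Hence $r<\mu_0<p$, and $\Theta\to-\pi$. So $\Theta(\alpha)=0$ for some $\alpha\in(z_0,z_1)$, and $T(\alpha)$ is the identity.

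As in the proof of Theorem~\ref{thm:class}, the function $u(\cdot,a)$ then has Cauchy data $(1,r(a+c))$ at $a+c$. By \eqref{eq:Theta}, the phase of $f$ increases by less than $\pi$ on $[a,a+c]$. So $u(\cdot,a)$ has at most one zero there, and any zero is simple. Since $u(\cdot,a)$ equals $1$ at both ends, it is positive. Continuing it by multiples of $\psi_\pm$ proves the assertion with $\lambda=\alpha/(\kappa+1)$.
\end{proof}

\begin{theorem}[Periodic neutral backgrounds]\label{thm:periodic}
Let $L>0$.
\begin{itemize}
\item[(i)] If $c/L\in\mathbb N$, then every $L$-periodic neutral background is constant.
\item[(ii)] If $c/L\notin\mathbb N$, then for some $\lambda>0$ there is a nonconstant, real analytic, $L$-periodic neutral background at level $\lambda$ with $0<q<\kappa\lambda$. The associated triple on $(0,1)$ is coercive, and its minimisers in $\mathcal M$ are exactly the weights $m_a$, $0\le a\le1-c$.
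\item[(iii)] If $c/L=j/N$ with $j,N\in\mathbb N$, and $q$ is an $L$-periodic neutral background, then the spectrum of $-d^2/dx^2+q$ has at most $N-1$ bounded open gaps.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $Q(\cdot+c)=Q$, so \eqref{eq:system} gives $\sigma'=0$. Since $\sigma>0$, it follows that $p=\sigma/2$ is constant, and so is $Q=p^2$.

(ii) There are infinitely many $n\in\mathbb N$ for which the fractional part of $nc/L$ is at least $1/2$. Choose one such that $\ell:=L/n<c\min(1,\sqrt\kappa)$. Then $d\le\ell/4$ in Proposition~\ref{prop:lame}. As $\tau\to\infty$, the trigonometric limit of $\wp$ gives, uniformly in $x$,
\[
Q\to b^2,\qquad p\to b,\qquad r\to-b,\qquad\text{where } b:=\frac\pi\ell\cot\frac{\pi d}\ell\ge\frac\pi\ell .
\]
The number $\alpha$ is the lowest eigenvalue of $-d^2/dx^2+Q$ on $(0,c)$ with Robin parameters $p(0)$ and $-r(c)$, because the seed is a positive eigenfunction. Hence $\alpha\to b^2+\nu^2$ for some $\nu\in(0,\pi/c)$. By the choice of $\ell$, we have $\nu^2<\kappa b^2$. So $\alpha/(\kappa+1)<Q<\alpha$ for large $\tau$, which means that $0<q<\kappa\lambda$. The parameters $\beta_0=p(0)$ and $\beta_1=-r(1)$ are also positive for large $\tau$, and Theorem~\ref{thm:opt} applies.

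(iii) By the uniqueness of $\phi_a$, the functions $p$ and $r$ are $L$-periodic. Hence $T(z)$ commutes with the monodromy $\mathcal L(z):y\mapsto y(\cdot+L)$, and so does $\mathcal U:=\mathcal L^jT^N$. Use $(\xi_{-1},\xi_0)$ as coordinates on the solution space. Since $jL=Nc$, the map $\mathcal U$ sends them to $(\xi_{N-1},\xi_N)$. It is thus the transfer matrix of \eqref{eq:rec} over $N$ steps.

This matrix has determinant $1$, and its trace is a polynomial $\Pi(t)$ of exact degree $N$ in $t=1/z$. For $t=0$ the recurrence has a constant solution, so $\Pi(0)=2$. Therefore $\Pi^2-4$ has at most $2N-1$ nonzero roots.

At the bottom of the spectrum of $-d^2/dx^2+Q$, and at both ends of each bounded open gap, $\mathcal L(z)$ is not diagonalisable. Such a point $z$ is nonzero, since $\psi_\pm$ are independent eigenvectors of $\mathcal L(0)$. A $2\times2$ matrix that commutes with a nontrivial Jordan block has a double eigenvalue, so $\Pi(1/z)=\pm2$. If there are at least $g$ open gaps, we conclude that $2g+1\le2N-1$.
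\end{proof}

\paragraph{Remark on the finite-gap case.}
By theorems of Borg and Hochstadt, a periodic potential with no open gap is constant, one with a single open gap has the form $2\wp(x+x_0+i\tau)+\text{const}$, and one with finitely many open gaps is smooth; see \cite{H}. So if $c/L$ is half an odd integer, every nonconstant $L$-periodic neutral background is a Lam\'e potential.

These results also show that almost periodicity cannot be improved to periodicity in Theorem~\ref{thm:ap}. Let $q$ be the neutral extension of a nonconstant, nonnegative step function on $(0,c)$. By \eqref{eq:system}, the difference $q(\cdot+c)-q$ is continuous. Hence the jumps of $q$ form a nonempty, discrete, $c$-periodic set. A period of $q$ would have to be commensurable with $c$, and part (iii) would then make $q$ smooth.

\section{Conclusion}

In one dimension, indifference to the position of the favourable interval does not require a homogeneous environment. The critical case $q\equiv0$, $\beta_0=\beta_1=\beta^*$ belongs to an infinite-dimensional family, which the seeds \eqref{eq:seed} parametrise completely. For the coercive members of this family, Theorem~\ref{thm:opt} decides whether the intervals are also the optimal sets. On the line, neutrality forces almost periodicity, and it is compatible with a nonconstant $L$-periodic background exactly when $c$ is not a multiple of $L$.

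For the population model, these results mean that the mortality cannot be recovered from the persistence thresholds of all reserves of one length. The thresholds may all coincide although the mortality varies. Analytically, the placement problem carries the structure of an integrable system, with a conservation law, a Floquet discriminant and elliptic solutions.

Two questions are left open. We do not know which seeds give a background that is nonnegative on the whole line. Nor do we know whether nonnegativity on the whole line implies condition (b) of Theorem~\ref{thm:opt}, which can fail when the background is only assumed nonnegative on a bounded habitat.

\begin{thebibliography}{99}

\bibitem{BBT}
Bialy, M.; Bor, G.; Tabachnikov, S.: Self-B\"acklund curves in centroaffine geometry and Lam\'e's equation. arXiv:2010.02719.

\bibitem{CC}
Cantrell, R. S.; Cosner, C.: The effects of spatial heterogeneity in population dynamics. \emph{Journal of Mathematical Biology} \textbf{29}, 315--338 (1991).

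\bibitem{CDP}
Caubet, F.; Deheuvels, T.; Privat, Y.: Optimal location of resources for biased movement of species: the 1D case. arXiv:1704.08016.

\bibitem{FMRS}
Fern\'andez C., D. J.; Mielnik, B.; Rosas-Ortiz, O.; Samsonov, B. F.: The phenomenon of Darboux displacements. \emph{Physics Letters A} \textbf{294}, 168--174 (2002). arXiv:quant-ph/0302204.

\bibitem{GS}
Gesztesy, F.; Simon, B.: On local Borg--Marchenko uniqueness results. \emph{Communications in Mathematical Physics} \textbf{211}, 273--287 (2000).

\bibitem{GT}
Gesztesy, F.; Teschl, G.: On the double commutation method. \emph{Proceedings of the American Mathematical Society} \textbf{124}, 1831--1840 (1996).

\bibitem{HKL}
Hinterm\"uller, M.; Kao, C.-Y.; Laurain, A.: Principal eigenvalue minimization for an elliptic problem with indefinite weight and Robin boundary conditions. \emph{Applied Mathematics and Optimization} \textbf{65}, 111--146 (2012).

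\bibitem{H}
Hochstadt, H.: On the determination of a Hill's equation from its spectrum. \emph{Archive for Rational Mechanics and Analysis} \textbf{19}, 353--362 (1965).

\bibitem{LLNP}
Lamboley, J.; Laurain, A.; Nadin, G.; Privat, Y.: Properties of optimizers of the principal eigenvalue with indefinite weight and Robin conditions. \emph{Calculus of Variations and Partial Differential Equations} \textbf{55}(6) (2016). arXiv:1605.06400.

\bibitem{LY}
Lou, Y.; Yanagida, E.: Minimization of the principal eigenvalue for an elliptic boundary value problem with indefinite weight, and applications to population dynamics. \emph{Japan Journal of Industrial and Applied Mathematics} \textbf{23}, 275--292 (2006).

\bibitem{SGNN}
Samsonov, B. F.; Glasser, M. L.; Negro, J.; Nieto, L. M.: Second order Darboux displacements. arXiv:quant-ph/0307146.

\bibitem{SSZ}
Schneider, B.; Schneiderov\'a, D.; Zhang, Y.: One-dimensional optimisation of indefinite-weight principal eigenvalues with asymmetric Robin parameters and a Schr\"odinger-type perturbation. arXiv:2510.16866.

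\bibitem{SY}
Sodin, M.; Yuditskii, P.: Almost periodic Jacobi matrices with homogeneous spectrum, infinite-dimensional Jacobi inversion, and Hardy spaces of character-automorphic functions. \emph{Journal of Geometric Analysis} \textbf{7}, 387--435 (1997).

\bibitem{Te}
Teschl, G.: \emph{Mathematical Methods in Quantum Mechanics}. American Mathematical Society, Providence, 2nd ed. (2014).

\bibitem{VS}
Veselov, A. P.; Shabat, A. B.: Dressing chains and the spectral theory of the Schr\"odinger operator. \emph{Functional Analysis and Its Applications} \textbf{27}, 81--96 (1993).

\bibitem{W}
Wegner, F.: Floating bodies of equilibrium. \emph{Studies in Applied Mathematics} \textbf{111}, 167--183 (2003).

\bibitem{WW}
Whittaker, E. T.; Watson, G. N.: \emph{A Course of Modern Analysis}. Cambridge University Press, Cambridge, 4th ed. (1927).

\end{thebibliography}
\end{document}
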